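\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
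\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\amax}{a_{\max}}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title{Stochastic Descent without a Convergence Horizon\\ for Incomplete Tensor Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Needell and Xue recently analyzed stochastic gradient descent for tensor systems $\cA\ast\cX=\cB$ in which each entry of $\cA$ is seen with probability $p$. With a constant step size their error bound stops at a convergence horizon, and each iteration needs a fresh mask. We replace their correction term by a projection of the residual. The new iteration converges linearly to the exact solution, with a constant step size and from any starting point. For sufficiently tall systems it still does so when one fixed mask is reused indefinitely. For Gaussian data of large dimensions, with $\cX\in\R^{\ell\times q\times n}$, polynomially many rows and polynomially many iterations per digit suffice once $p>1-q/\ell$. This threshold is sharp: below it, no method can remove the horizon unless the number of rows is exponentially large.
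\end{abstract}

\noindent\textbf{Keywords:} t-product, missing data, stochastic gradient descent, linear convergence, exact recovery

\noindent\textbf{MSC Classification:} 65F10, 15A69, 65K10

\section{Introduction}

Videos, multichannel signals and other multi-way data are conveniently stored as third-order tensors. The \textit{t-product}~\cite{KM} gives such arrays an algebra close to that of matrices, and row-action solvers carry over to it. For instance, the randomized Kaczmarz method converges linearly on consistent tensor systems~\cite{MM}.

Much weaker guarantees are available when part of the coefficient tensor is missing. Ma, Needell and Xue~\cite{MNX} fill the gaps with zeros and correct the resulting bias in the stochastic gradient. Their method, mSGDT, reduces the objective at the rate $O(\log t/\sqrt t)$ with decreasing steps. With a constant step it reaches only a neighborhood of the solution, so their bound needs on the order of $\varepsilon^{-2}\log(1/\varepsilon)$ iterations to certify an error of $\varepsilon$. Both results assume that no row is used twice with the same mask.

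In this paper, we ask when the linear convergence of the complete-data case can be restored. Our contributions are the following.

\begin{enumerate}
\item We give a new update direction and prove that it converges linearly, with no horizon, from every starting point (Theorem~\ref{thm:fresh}). The dependence of the iteration count on the accuracy becomes $\log(1/\varepsilon)$. The result covers the three missing data models of~\cite{MNX}, and others for which the correction used there does not exist.
\item We remove the need for fresh masks. If the number of rows exceeds a bound that does not depend on $\varepsilon$, then repeated passes over a single incomplete tensor recover the solution exactly (Theorem~\ref{thm:fixed}).
\item For Gaussian data we locate the threshold $p=1-q/\ell$ (Theorem~\ref{thm:threshold}). Above it, our bounds are polynomial in the dimensions, although complete rows are exponentially rare. Below it, every estimator has a horizon until the number of rows is exponentially large.
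\end{enumerate}

\textbf{Organization.} We finish this section by fixing notation and stating the problem. Section~\ref{sec:alg} reviews earlier work and presents the algorithm and the results. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:impl} discusses the cost of an iteration. Two technical lemmas are proved in the Appendix.

\subsection{Background on Tensors}

\textbf{Notation.} We use calligraphic letters for tensors, bold capitals for matrices, and $[m]=\{0,\dots,m-1\}$. The $i$th row slice of $\cA\in\R^{m\times\ell\times n}$ is $\cA_{i::}$, and its $k$th frontal slice is $\cA_{::k}$. The norm $\|\cdot\|$ is the Frobenius (or Euclidean) norm, and $\|\cdot\|_2$ is the spectral norm.

\begin{definition}[t-product, transpose]
The matrix $\bcirc(\cA)\in\R^{mn\times\ell n}$ has $(k,k')$ block $\cA_{::(k-k')\bmod n}$ for $k,k'\in[n]$. The t-product and the transpose are determined by
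\[
\bcirc(\cA\ast\cX)=\bcirc(\cA)\bcirc(\cX),\qquad \bcirc(\cA^T)=\bcirc(\cA)^T .
\]
We write $\mA=\bcirc(\cA)$, $\mX=\bcirc(\cX)$, and so on. Note that $\langle\mX,\mY\rangle=n\langle\cX,\cY\rangle$.
\end{definition}

\begin{definition}[Row vectors, shift]
For $\cU\in\R^{1\times\ell\times n}$, let $\vc(\cU)\in\R^{\ell n}$ be the transpose of the top row of $\bcirc(\cU)$. It lists each entry of $\cU$ once, and $\vc(\cU\ast\cX)=\mX^T\vc(\cU)$. Let $\Pi$ be the permutation that shifts the $n$ blocks of a vector cyclically by one place, whatever the block size. The rows of $\bcirc(\cU)$ are the transposes of $\Pi^k\vc(\cU)$, $k\in[n]$, and every block-circulant matrix satisfies $\Pi\mX=\mX\Pi$.
\end{definition}

\subsection{Tensor Linear Systems with Missing Data}

Let $\cA\in\R^{m\times\ell\times n}$, $\cX_\star\in\R^{\ell\times q\times n}$ and $\cB=\cA\ast\cX_\star$. There are $d=\ell qn$ unknowns. With $a_i=\vc(\cA_{i::})$ and $b_i=\vc(\cB_{i::})$, the system reads $\mX_\star^Ta_i=b_i$ for $i\in[m]$.

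When row $i$ is read, a random set $S\subseteq[\ell n]$ of its entries is missing. We call $S$ the \textit{mask}. We see $S$, $b_i$ and $\tilde a_i=\mD_Sa_i$, where $\mD_S$ is diagonal with zeros on $S$ and ones elsewhere. The corresponding row slice is $\tilde\cA_{i::}$. Masks are \textit{redrawn} if each reading uses an independent copy of $S$. They are \textit{fixed} if independent copies $S_0,\dots,S_{m-1}$ are drawn once and row $i$ always comes with $S_i$.

In a \textit{cell model}, $[\ell n]$ is divided into $J$ cells of equal size that are permuted by $\Pi$, and each cell is observed independently with probability $p$. The three models of~\cite{MNX} are of this kind.
\begin{enumerate}
\item (Uniform missing model) The cells are single entries, and $J=\ell n$.
\item (Column block missing model) A cell consists of $b$ consecutive columns in all frontal slices, and $J=\ell/b$.
\item (Frontal slice missing model) The cells are the frontal slices of the row, and $J=n$.
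\end{enumerate}

Write $\cE=\cX-\cX_\star$ and $\mE=\bcirc(\cE)$. The objective is
\begin{equation}\label{eq:F}
F(\cX)=\frac1{2m}\|\cA\ast\cX-\cB\|^2=\frac1{2n}\|\mH^{1/2}\mE\|^2,\qquad
\mH=\frac1m\mA^T\mA=\frac1m\sum_{i\in[m]}\sum_{k\in[n]}(\Pi^ka_i)(\Pi^ka_i)^T,
\end{equation}
and $\bcirc(\nabla F(\cX))=\mH\mE$. Let $\mu$ and $L$ be the smallest and largest eigenvalues of $\mH$, and let $\amax=\max_i\|a_i\|$. Then
\begin{equation}\label{eq:sandwich}
\tfrac\mu2\|\cE\|^2\le F(\cX)\le\tfrac L2\|\cE\|^2,\qquad \mu\le L\le n\amax^2 .
\end{equation}
As in~\cite[Theorem 2]{MNX}, we assume that $F$ is strongly convex, that is, $\mu>0$. We put $\kappa=L/\mu$.

\section{Stochastic Descent with Projected Residuals}\label{sec:alg}

Correcting the bias of zero-filled data is a standard device in regression~\cite{LW}. Ma and Needell~\cite{MN} combined it with SGD for matrix systems, and variants appear in~\cite{DS,HMS}. For tensors, the bound of~\cite[Theorem 2]{MNX} is
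\begin{equation}\label{eq:old}
\E\|\cX^t-\cX_\star\|^2\le\bigl(1-2\alpha\mu(1-\alpha L_g)\bigr)^t\|\cX^0-\cX_\star\|^2+\frac{\alpha G_\star}{\mu(1-\alpha L_g)} .
\end{equation}
Here $\alpha<1/L_g$ is the step size, $L_g=n\amax^2/p^2$, $G_\star=\frac{4n^2R^2}{p^3m}\sum_i\|a_i\|^4$, and $R$ is the radius of the domain. The last term is present because the corrected gradient does not vanish at $\cX_\star$. In the matrix case, Sportisse et al.~\cite{SBDJ} give an $O(1/t)$ bound for averaged iterates over one pass. They also explain why further passes over a fixed mask destroy unbiasedness.

A second line of work views the problem as completion, since the concatenation $[\cA\ \ \cB]$ has tubal rank $\ell$. The guarantee of~\cite{LFLY} asks for order $\ell mn\log^2(mn)$ entries, which is more than this tensor has when $q=O(\ell)$. For generic matrices, Pimentel-Alarc\'on, Boston and Nowak~\cite{PBN} study identifiability when each vector shows one entry more than the rank. In our setting their count reads $p\ell+q>\ell$, which predicts the threshold proved below. The subspace tracker GROUSE converges linearly with missing data near the solution~\cite{BW}. The analysis in~\cite{ZB} is global for complete data and gives a per-step improvement for incomplete data.

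Like GROUSE and the variable projection method~\cite{GP}, we eliminate the unknown entries by a least squares fit. Those methods then multiply the residual by the fitted row. We multiply it by the \emph{zero-filled} row. The resulting direction is not an unbiased estimate of $\nabla F$, but on average it is a descent direction at every point. This rests on the following property of the mask.

\begin{assumption}\label{as:mask}
The shifted set $\Pi S$ has the same law as $S$. There is $p\in(0,1]$ such that
\[
\E\bigl[\one\{e\notin S\}f(S)\bigr]\ge p\,\E f(S)
\]
for every $e\in[\ell n]$ and every function $f\ge0$ that is nonincreasing under inclusion.
\end{assumption}

By Harris's inequality~\cite{Har}, the second condition holds whenever $S$ is an increasing function of independent Bernoulli variables and each entry is seen with probability at least $p$. So all cell models satisfy Assumption~\ref{as:mask}. The same goes for independent entries with column-dependent probabilities, and for overlapping outages that erase cyclic runs of a tube. These last two models are outside~\cite{MNX}, where two entries must be seen together with probability $p$ or $p^2$. On the other hand, \cite{MNX} constrains only pairs of entries, and we do not claim that every law allowed there satisfies Assumption~\ref{as:mask}.

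Let $\mX_S$ consist of the rows of $\mX$ indexed by $S$. Let $\mP_S(\cX)$ be the orthogonal projector of $\R^{qn}$ onto $\ker\mX_S$, with $\mP_\emptyset(\cX)=\mI$. Our update direction is
\begin{equation}\label{eq:g}
g(\cX)=\tilde\cA_{i::}^T\ast\cR,\qquad\text{where}\quad \vc(\cR)=\mP_S(\cX)\,(\mX^T\tilde a_i-b_i).
\end{equation}
The vector $\mX^T(a_i-\tilde a_i)$ lies in the range of $\mX_S^T$, which the projector annihilates. Hence
\begin{equation}\label{eq:resid}
\vc(\cR)=\mP_S(\cX)\,\mE^Ta_i .
\end{equation}
In particular, $g(\cX_\star)=0$ for every row and every mask.

\begin{algorithm}[ht]
\caption{Stochastic descent with projected residuals}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} step size $\alpha$, radius $\rho\in(0,\infty]$, and $\cX^0$ with $\|\cX^0\|\le\rho$
\For{$t=0,1,2,\dots$}
\State Draw $i\in[m]$ uniformly, with replacement, and read $S$, $\tilde a_i$, $b_i$
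\State $\cY=\cX^t-\alpha\,g(\cX^t)$, with $g$ as in~\eqref{eq:g}
\State $\cX^{t+1}=\cY$ if $\|\cY\|\le\rho$, and $\cX^{t+1}=0$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

The reset in Algorithm~\ref{alg} takes the place of the bounded domain in~\cite{MNX}, and $\rho=\infty$ turns it off. The speed of convergence depends on how much of the residual survives the projection at the solution.

\begin{definition}[Good sets]\label{def:good}
For $\sigma>0$, a set $S$ is \textit{$\sigma$-good} if $\|\mX_\star^Tu\|\ge\sigma\|u\|$ for all $u\in\R^{\ell n}$ supported on $S$. Define
\[
\gamma=\gamma(\sigma)=\lambda_{\min}\Bigl(\E\bigl[\one\{S\text{ is $\sigma$-good}\}\,\mP_S(\cX_\star)\bigr]\Bigr),\qquad
\gamma_\rho=\frac{\gamma}{1+3n\kappa\rho^2/\sigma^2}.
\]
\end{definition}

The algorithm uses neither $\sigma$ nor $\gamma$, and the bounds below hold for every choice of $\sigma$.

\begin{theorem}\label{thm:fresh}
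Suppose that Assumption~\ref{as:mask} holds and that masks are redrawn. Let $\sigma>0$ and
\begin{equation}\label{eq:params}
0<\alpha\le\frac{p}{\kappa\,n\amax^2},\qquad (1+\sqrt\kappa)\|\cX_\star\|\le\rho\le\infty .
\end{equation}
Then the errors $\cE^t=\cX^t-\cX_\star$ of Algorithm~\ref{alg} satisfy the following.
\begin{enumerate}
\item[(a)] If $\rho<\infty$, then for all $t\ge0$,
\[
\E\|\cE^t\|^2\le\kappa\Bigl(1-\frac{\alpha p\mu\gamma_\rho}{2}\Bigr)^t\|\cE^0\|^2 .
\]
\item[(b)] For finite or infinite $\rho$ and every $\eta\in(0,1)$, with probability at least $1-\eta$, simultaneously for all $t\ge0$,
\[
\|\cE^t\|^2\le\frac{2\kappa}{\eta}\exp\Bigl(\frac{2n\kappa\|\cE^0\|^2}{\eta\sigma^2}-\frac{\alpha p\mu\gamma}{2}\,t\Bigr)\|\cE^0\|^2 .
\]
\end{enumerate}
\end{theorem}

Take the largest step allowed. By (b), after an initial phase whose length does not depend on $\varepsilon$, the error falls by a factor $\varepsilon$ within
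\[
O\Bigl(\frac{\kappa\,n\amax^2}{p^2\mu\gamma}\log\frac1\varepsilon\Bigr)
\]
iterations. In~\eqref{eq:old}, an error of $\varepsilon$ forces $\alpha\le\mu\varepsilon^2/G_\star$, and hence on the order of $G_\star\mu^{-2}\varepsilon^{-2}\log(1/\varepsilon)$ iterations.

Redrawn masks eventually reveal all of $\cA$ to an algorithm that can store it. The next theorem shows that linear convergence does not depend on this.

\begin{theorem}\label{thm:fixed}
Suppose that Assumption~\ref{as:mask} holds and that masks are fixed. Assume~\eqref{eq:params} with $\rho<\infty$, let $\gamma=\gamma(\sigma)>0$, and let $\eta_0\in(0,1)$. There is an absolute constant $C_0$ such that, if
\begin{equation}\label{eq:m}
m\ge C_0\,\kappa\Bigl(\frac{n\amax^2}{p\mu\gamma_\rho}\Bigr)^2\Bigl(d\log(2m)+\log\frac1{\eta_0}\Bigr),
\end{equation}
then the masks have the following property with probability at least $1-\eta_0$. Conditionally on them, and for every $\cX^0$ with $\|\cX^0\|\le\rho$, both conclusions of Theorem~\ref{thm:fresh} hold with $\gamma$ and $\gamma_\rho$ replaced by $\gamma/2$ and $\gamma_\rho/2$. In particular, $\cX^t\to\cX_\star$ almost surely.
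\end{theorem}

To apply these theorems we need lower bounds on $\gamma$.

\begin{corollary}\label{cor:models}
Under the uniform, column block or frontal slice missing model, Theorems~\ref{thm:fresh} and~\ref{thm:fixed} apply to every $\cX_\star$, with $\gamma(\sigma)\ge p^J$ for all $\sigma>0$. If $\mX_\star$ has full row rank and $\sigma$ is its smallest singular value, then also $\gamma(\sigma)\ge p\sigma^2/(10\|\mX_\star\|_2^2)$.
\end{corollary}

The bound $p^J$ counts complete rows only. It shows that the theorems are never vacuous, but it is exponentially small. The second bound is free of $J$, but it requires $q\ge\ell$. Our last theorem describes what happens for general $q/\ell$ when the data are Gaussian, as in the synthetic experiments of~\cite{MNX}.

\begin{theorem}\label{thm:threshold}
For $p,\delta\in(0,1)$ there are $c,C>0$, depending only on $p$ and $\delta$, such that the following holds. Let $\cA$ and $\cX_\star$ have independent standard Gaussian entries. Let the masks be fixed, independent of $(\cA,\cX_\star)$, and drawn from a cell model. Put $N=\max(\ell,q)$, and assume $J\ge C$ and $N\ge C\log^3(2n)$.
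\begin{enumerate}
\item[(a)] Suppose $(1-p)\ell\le(1-\delta)q$. With probability at least $1-Ce^{-cN}$, we have $\gamma(\delta\sqrt{qn}/16)\ge c$.

Suppose also that $m\ge(Nn)^7$, and set $\bar a^2=2\ell n+6\log m$. Run Algorithm~\ref{alg} with $\cX^0=0$, $\rho=6\sqrt d$ and $\alpha=p/(4n\bar a^2)$. With probability at least $1-Ce^{-cN}-2/m$ over $\cA$, $\cX_\star$ and the masks,
\[
\E\|\cX^t-\cX_\star\|^2\le4\Bigl(1-\frac{c}{\ell n\,\bar a^2}\Bigr)^t\|\cX_\star\|^2\qquad\text{for all }t\ge0,
\]
where the expectation is over the row indices.
\item[(b)] Suppose $(1-p)\ell\ge(1+\delta)q$ and $m\ge\ell$. Let $\hat\cX$ be any estimator, possibly randomized, computed from $\tilde\cA$, $\cB$ and the masks. For all $\varepsilon>0$,
\[
\Prb\Bigl(\|\hat\cX-\cX_\star\|\le\frac{\varepsilon\|\cX_\star\|}{\sqrt{mqn}}\Bigr)\le C\sqrt\varepsilon+Cm\,e^{-c\min(J,N)} .
\]
\end{enumerate}
\end{theorem}

Thus, in the range $(Nn)^7\le m\le e^{o(\min(J,N))}$, the possibility of exact recovery changes at $p=1-q/\ell$, and Algorithm~\ref{alg} attains this threshold. We have not optimized the exponent $7$. Part (b) with $m=t$ also applies to methods that read a new row at each of $t$ iterations. Below the threshold their error decays no faster than $t^{-1/2}$ for exponentially long.

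When $\gamma$ is tiny, mSGDT may reach a moderate accuracy sooner, but one need not choose between the methods. If an iterate of mSGDT is within $r$ of $\cX_\star$, project $\cX^t$ onto the ball of radius $r$ around it. The result has error at most $\min(2r,\|\cE^t\|)$.

\section{Convergence Proofs}\label{sec:proofs}

We track $F(\cX^t)$ rather than the distance to the solution. For a given $\cX$, write $\mP_S=\mP_S(\cX)$ and define
\begin{equation}\label{eq:w}
w_\cX(a,S)=a^T\mD_S\mH\mE\mP_S\mE^Ta-\frac{p\mu}{2}\,a^T\mE\mP_S\mE^Ta .
\end{equation}
Lemma~\ref{lem:step} shows that one step lowers $F$ by at least $\alpha w_\cX$. Lemmas~\ref{lem:mean} and~\ref{lem:kernel} bound the mean of $w_\cX$ from below.

\begin{lemma}\label{lem:step}
Assume~\eqref{eq:params}. If iteration $t$ uses row $i$ and mask $S$, then $F(\cX^{t+1})\le F(\cX^t)-\alpha\,w_{\cX^t}(a_i,S)$.
\end{lemma}

\begin{proof}
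Let $\cX=\cX^t$. By~\eqref{eq:resid},
\[
\langle\nabla F(\cX),g(\cX)\rangle=\langle\tilde\cA_{i::}\ast\nabla F(\cX),\cR\rangle=a_i^T\mD_S\mH\mE\mP_S\mE^Ta_i .
\]
Since $\|\bcirc(\tilde\cA_{i::})\|_2^2\le n\amax^2$, we also have $\|g(\cX)\|^2\le n\amax^2\|\mP_S\mE^Ta_i\|^2$. Insert both facts into
\[
F(\cX-\alpha g)\le F(\cX)-\alpha\langle\nabla F(\cX),g\rangle+\tfrac12\alpha^2L\|g\|^2
\]
and use $\alpha Ln\amax^2\le p\mu$. This proves the claim with $\cY$ in place of $\cX^{t+1}$.

If $\|\cY\|>\rho$, then $\|\cY-\cX_\star\|\ge\sqrt\kappa\|\cX_\star\|$, and~\eqref{eq:sandwich} gives $F(\cY)\ge\frac L2\|\cX_\star\|^2\ge F(0)$. So a reset never increases $F$.
\end{proof}

The factors $\mD_S$ and $\mP_S$ in~\eqref{eq:w} are dependent. The next lemma uses the fact that both grow as more entries are observed.

\begin{lemma}\label{lem:mean}
Under Assumption~\ref{as:mask}, every $\cX$ satisfies
\[
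\frac1m\sum_{i\in[m]}\E\,w_\cX(a_i,S)\ge\frac{p\mu}{2n}\,\E\|\mH^{1/2}\mE\mP_S\|^2 .
\]
\end{lemma}

\begin{proof}
We have $\mD_{\Pi S}=\Pi\mD_S\Pi^{-1}$. Because $\mX$ commutes with the shift, $\ker\mX_{\Pi S}=\Pi\ker\mX_S$, and so $\mP_{\Pi S}=\Pi\mP_S\Pi^{-1}$. The matrices $\mH$ and $\mE$ also commute with the shift. Therefore $w_\cX(\Pi a,\Pi S)=w_\cX(a,S)$, and the shift invariance of the law of $S$ gives $\E\,w_\cX(\Pi^ka,S)=\E\,w_\cX(a,S)$ for all $k$. Averaging over $i$ and $k$ replaces $aa^T$ by $\mH/n$, by~\eqref{eq:F}. Hence
\begin{equation}\label{eq:meanw}
\frac1m\sum_i\E\,w_\cX(a_i,S)=\frac1n\,\E\|\mD_S\mH\mE\mP_S\|^2-\frac{p\mu}{2n}\,\E\|\mH^{1/2}\mE\mP_S\|^2 .
\end{equation}
Let $y_e^T$ be row $e$ of $\mH\mE$. Enlarging $S$ shrinks $\ker\mX_S$, so $S\mapsto\|\mP_Sy_e\|^2$ is nonincreasing. Assumption~\ref{as:mask} now gives
\[
\E\|\mD_S\mH\mE\mP_S\|^2=\sum_e\E\bigl[\one\{e\notin S\}\|\mP_Sy_e\|^2\bigr]\ge p\,\E\|\mH\mE\mP_S\|^2\ge p\mu\,\E\|\mH^{1/2}\mE\mP_S\|^2 .
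\]
Substituting this into~\eqref{eq:meanw} finishes the proof.
\end{proof}

The iteration could still stall if the projectors at the current point hid the error. A dimension count rules this out, however far $\cX$ is from $\cX_\star$. From now on let $\tau=\mu\sigma^2/(2n)$.

\begin{lemma}\label{lem:kernel}
Every $\cX$ satisfies
\[
\E\|\mH^{1/2}\mE\mP_S\|^2\ge\frac{n\gamma F(\cX)}{1+F(\cX)/\tau}.
\]
\end{lemma}

\begin{proof}
Fix a $\sigma$-good set $S$, and write $\mP=\mP_S(\cX)$, $\mP_\star=\mP_S(\cX_\star)$ and $F=F(\cX)$. The matrix $(\mX_\star)_S$ has rank $|S|$, while $\mX_S$ has rank at most $|S|$. Thus $\tr\mP_\star\le\tr\mP$, and
\[
\|(\mI-\mP)\mP_\star\|^2=\tr\mP_\star-\tr(\mP\mP_\star)\le\tr\mP-\tr(\mP\mP_\star)=\|(\mI-\mP_\star)\mP\|^2 .
\]
The nonzero singular values of $(\mX_\star)_S$ are at least $\sigma$, and $\mX_S\mP=0$. Therefore
\[
\sigma\|(\mI-\mP_\star)\mP\|\le\|(\mX_\star)_S\mP\|=\|\mE_S\mP\|\le\mu^{-1/2}\|\mH^{1/2}\mE\mP\| .
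\]
Combining the two displays with $\|\mH^{1/2}\mE\|^2=2nF$, we obtain
\[
\|\mH^{1/2}\mE\mP_\star\|\le\|\mH^{1/2}\mE\mP\mP_\star\|+\|\mH^{1/2}\mE\|\,\|(\mI-\mP)\mP_\star\|\le\bigl(1+\sqrt{F/\tau}\bigr)\|\mH^{1/2}\mE\mP\| .
\]
Square this inequality, multiply by the indicator that $S$ is good, and take expectations. By Definition~\ref{def:good}, the left side becomes at least $\gamma\|\mH^{1/2}\mE\|^2=2n\gamma F$. The right side becomes at most $2(1+F/\tau)\,\E\|\mH^{1/2}\mE\mP_S\|^2$.
\end{proof}

Together, Lemmas~\ref{lem:mean} and~\ref{lem:kernel} give
\begin{equation}\label{eq:drift}
\frac1m\sum_i\E\,w_\cX(a_i,S)\ge\frac{p\mu\gamma}{2}\cdot\frac{F(\cX)}{1+F(\cX)/\tau}\qquad\text{for all }\cX .
\end{equation}
By~\eqref{eq:sandwich}, $F(\cX)/\tau\le n\kappa\|\cE\|^2/\sigma^2$. Under~\eqref{eq:params} we have $\|\cX_\star\|\le\rho/2$, so $\|\cE\|\le3\rho/2$ whenever $\|\cX\|\le\rho$. Consequently
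\begin{equation}\label{eq:ball}
\frac{\gamma}{1+F(\cX)/\tau}\ge\gamma_\rho\qquad\text{if }\|\cX\|\le\rho<\infty .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fresh}]
Put $F_t=F(\cX^t)$, $h_t=1/(1+F_t/\tau)$ and $\nu=\alpha p\mu\gamma/2$. Note that $\nu\le1/2$. Let $\E_t$ denote expectation given the first $t$ iterations. Lemma~\ref{lem:step} and~\eqref{eq:drift} yield
\begin{equation}\label{eq:rec}
\E_tF_{t+1}\le(1-\nu h_t)F_t .
\end{equation}
All iterates satisfy $\|\cX^t\|\le\rho$. If $\rho<\infty$, then~\eqref{eq:ball} gives $\nu h_t\ge\alpha p\mu\gamma_\rho/2$. Iterating~\eqref{eq:rec} and applying~\eqref{eq:sandwich} proves (a).

For (b), inequality~\eqref{eq:rec} and $(1-x)e^x\le1$ show that
\[
U_t=F_t+\nu\sum_{k<t}h_kF_k\qquad\text{and}\qquad V_t=F_t\exp\Bigl(\nu\sum_{k<t}h_k\Bigr)
\]
are nonnegative supermartingales that start at $F_0$. By the maximal inequality, with probability at least $1-\eta$ neither ever exceeds $2F_0/\eta$. Since $h_k=1-h_kF_k/\tau$, on this event
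\[
\nu\sum_{k<t}h_k\ge\nu t-\frac{U_t}{\tau}\ge\nu t-\frac{2F_0}{\eta\tau},
\qquad\text{and so}\qquad
F_t\le\frac{2F_0}{\eta}\exp\Bigl(\frac{2F_0}{\eta\tau}-\nu t\Bigr).
\]
Now use~\eqref{eq:sandwich} and $F_0/\tau\le n\kappa\|\cE^0\|^2/\sigma^2$.
\end{proof}

With fixed masks the iterate depends on all of $S_0,\dots,S_{m-1}$, so we need an empirical version of~\eqref{eq:drift} that holds for all $\cX$ at once. The projector $\mP_S(\cX)$ is discontinuous where $\mX_S$ loses rank. For this reason the uniform estimate, Lemma~\ref{lem:uniform} in the Appendix, is proved by counting sign patterns of polynomials.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By~\eqref{eq:sandwich}, condition~\eqref{eq:m} implies $m\ge d$ when $C_0\ge2$. If $C_0$ is large enough, it also makes the bound in Lemma~\ref{lem:uniform} at most $p\mu\gamma_\rho/4$. On the event of that lemma, \eqref{eq:drift} and~\eqref{eq:ball} show that every $\cX$ with $\|\cX\|\le\rho$ satisfies
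\[
\frac1m\sum_iw_\cX(a_i,S_i)\ge\frac{p\mu\gamma}{2}\cdot\frac{F(\cX)}{1+F(\cX)/\tau}-\frac{p\mu\gamma_\rho}{4}F(\cX)\ge\frac{p\mu\gamma}{4}\cdot\frac{F(\cX)}{1+F(\cX)/\tau}.
\]
(At $\cX_\star$ all terms vanish.) Condition on such masks. Each row index is uniform and independent of the past, so Lemma~\ref{lem:step} gives~\eqref{eq:rec} with $\nu/2$ in place of $\nu$. The rest of the proof of Theorem~\ref{thm:fresh} applies unchanged.
\end{proof}

We turn to the lower bounds on $\gamma$. It suffices that a slightly enlarged mask is usually good.

\begin{proposition}\label{prop:gamma}
Consider a cell model. Let $\theta\in(0,1]$, $\Lambda\ge\max(\sigma,\|\mX_\star\|_2)$ and $\beta=p\theta\sigma^2/\Lambda^2$. Let $S^+$ contain each cell independently with probability $(1-p)(1+p\theta)$. If $S^+$ is $\sigma$-good with probability at least $1-\beta/4$, then $\gamma(\sigma)\ge\beta/10$.
\end{proposition}

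\begin{proof}
Form $S'$ from $S$ by resampling each cell independently with probability $\theta$. Then $S'$ has the law of $S$, and $S\cup S'$ has the law of $S^+$. Subsets of good sets are good. Fix a unit vector $y\in\R^{qn}$, and put
\[
r_S=\mP_S(\cX_\star)y,\qquad z=\E\bigl[\one\{S\text{ is good}\}\|r_S\|^2\bigr].
\]
We must show that $z\ge\beta/10$.

If $S$ is good, write $y=\mX_\star^Tu_S+r_S$ with $u_S$ supported on $S$. The two summands are orthogonal, so $\sigma\|u_S\|\le1$ and $\Lambda^2\|u_S\|^2\ge1-\|r_S\|^2$. If $S$ is not good, put $u_S=0$. Let $v$ be the restriction of $u_S$ to $S\setminus S'$. Given $S$, each element of $S$ lies outside $S'$ with probability $p\theta$. Hence
\[
\sigma^2\,\E\|v\|^2=p\theta\sigma^2\,\E\|u_S\|^2\ge\beta(1-\beta/4-z).
\]
Suppose that $S\cup S'$ is good. The vector $u_S-u_{S'}$ is supported on this set and agrees with $v$ on $S\setminus S'$. Therefore
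\[
\sigma^2\|v\|^2\le\|\mX_\star^T(u_S-u_{S'})\|^2=\|r_S-r_{S'}\|^2\le2\|r_S\|^2+2\|r_{S'}\|^2 .
\]
In all other cases $\sigma^2\|v\|^2\le1$. Thus $\sigma^2\,\E\|v\|^2\le4z+\beta/4$. Comparing the two bounds and using $\beta\le1$ gives $\beta/2\le5z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
The empty set is good, has probability $p^J$, and has projector $\mI$. This gives the first bound. In the full row rank case every set is good, and Proposition~\ref{prop:gamma} applies with $\theta=1$ and $\Lambda=\|\mX_\star\|_2$.
\end{proof}

Both parts of Theorem~\ref{thm:threshold} use Lemma~\ref{lem:gauss} in the Appendix, which locates the singular values of $(\mX_\star)_S$. In the next two proofs, $c$ and $C$ depend only on $p$ and $\delta$ and may change from line to line.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
The hypothesis gives $N\le q/(1-p)$. Take $\theta=\delta/2$, $\sigma=\delta\sqrt{qn}/16$ and $\Lambda=3\sqrt{Nn}$ in Proposition~\ref{prop:gamma}, so that $\beta\ge c$. By Lemma~\ref{lem:gauss}, $\|\mX_\star\|_2\le\Lambda$ except with probability $e^{-cN}$.

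Call a set \textit{small} if it has at most $(1-\delta/4)qn$ elements. We have $\E|S^+|\le(1-\delta)(1+\delta/2)qn\le(1-\delta/2)qn$. By Hoeffding's inequality, $S^+$ fails to be small with probability at most $\exp(-2J(\delta q/4\ell)^2)$, which is at most $\beta/8$ for $J\ge C$.

A small set $S$ has $\sqrt{qn}-\sqrt{|S|}\ge\delta\sqrt{qn}/8$. Lemma~\ref{lem:gauss} with $\xi=\delta\sqrt{1-p}/16$ shows that each fixed small set is $\sigma$-good except with probability $e^{-cN}$ over $\cX_\star$. By Fubini's theorem and Markov's inequality,
\[
\Prb\bigl(S^+\text{ is small and not good}\bigm|\cX_\star\bigr)\le\beta/8
\]
except with probability $8e^{-cN}/\beta$. Proposition~\ref{prop:gamma} now gives $\gamma(\sigma)\ge\beta/10\ge c$.

It remains to check the hypotheses of Theorem~\ref{thm:fixed} when $m\ge(Nn)^7$. We may assume $m\ge100\ell$. Lemma~\ref{lem:gauss}, applied to $\cA$ with $\xi=1/10$, gives $n/2\le\mu\le L\le2n$ except with probability $e^{-cm}$. The tail bound $\Prb(\chi^2_k\ge2k+3x)\le e^{-x}$ of~\cite{LM} gives $\amax^2\le\bar a^2$ except with probability $1/m$, and $\|\cX_\star\|\le2\sqrt d$ except with probability $e^{-d/2}$.

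On these events $\kappa\le4$, condition~\eqref{eq:params} holds, and $\gamma_\rho\ge c/(\ell n)$. With $\eta_0=1/m$, the right side of~\eqref{eq:m} is at most
\[
C(\bar a^2\ell n)^2\,d\log(2m)\le Cm^{6/7}\log(2m).
\]
This is at most $m$, because $m\ge N^7$ is large. Theorem~\ref{thm:fixed} applies, and its contraction rate is $\alpha p\mu\gamma_\rho/4\ge c/(\ell n\bar a^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
We show that the data determine even the scale of $\cX_\star$ only to limited accuracy. Here $N=\ell$. For $\lambda\in[1,2]$, let $\Prb_\lambda$ be the joint law of $\cZ=\cX_\star/\lambda$ and the data. Under $\Prb_\lambda$, the entries of $\cZ$ are independent $\mathsf N(0,\lambda^{-2})$ variables. Given $\cZ$, the masks and $\tilde\cA$, the vectors $b_i$ are independent, with
\[
b_i\sim\mathsf N\bigl(\lambda\mZ^T\tilde a_i,\ \lambda^2\mM_i\bigr),\qquad\mM_i=\mZ_{S_i}^T\mZ_{S_i}.
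\]
For a positive definite $k\times k$ matrix $\mM$ and $x\in\R^k$,
\begin{equation}\label{eq:KL}
\begin{split}
\KL\bigl(\mathsf N(x,\mM)\,\big\|\,\mathsf N(\lambda x,\lambda^2\mM)\bigr)
&=\frac k2\bigl(\lambda^{-2}-1+2\log\lambda\bigr)+\frac{(\lambda-1)^2}{2\lambda^2}x^T\mM^{-1}x\\
&\le(\lambda-1)^2\bigl(k+x^T\mM^{-1}x\bigr).
\end{split}
\end{equation}

By Hoeffding's inequality, $|S_i|\ge(1-\delta/4)(1-p)\ell n$ except with probability $e^{-cJ}$. In that case $|S_i|\ge(1+\delta/2)qn$, and so $\sqrt{|S_i|}-\sqrt{qn}\ge c\sqrt{\ell n}$. Lemma~\ref{lem:gauss} and a union bound show that the event
\[
\|\mZ\|_2\le3\sqrt{\ell n}\qquad\text{and}\qquad\lambda_{\min}(\mM_i)\ge c\,\ell n\quad\text{for all }i
\]
fails with $\Prb_1$-probability at most $\zeta=Cme^{-c\min(J,N)}$.

Fix $\cZ$ and masks in this event. The law of $\tilde a_i$ does not depend on $\lambda$, and
\[
\E\bigl[\tilde a_i^T\mZ\mM_i^{-1}\mZ^T\tilde a_i\bigr]\le\frac{\|\mZ\|^2}{c\,\ell n}\le\frac{qn\|\mZ\|_2^2}{c\,\ell n}\le Cqn .
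\]
By~\eqref{eq:KL}, the conditional laws of the data under $\Prb_1$ and $\Prb_\lambda$ have divergence at most $C(\lambda-1)^2mqn$. Again by~\eqref{eq:KL}, the law of $\cZ$ under $\Prb_\lambda$ has divergence at most $(\lambda-1)^2d\le(\lambda-1)^2mqn$ from its law under $\Prb_1$. Change first the conditional law and then the law of $\cZ$. Pinsker's inequality at each step gives
\begin{equation}\label{eq:TV}
\TV(\Prb_1,\Prb_\lambda)\le C(\lambda-1)\sqrt{mqn}+\zeta .
\end{equation}

We may assume $\varepsilon\le1/25$, since otherwise the claim holds with $C\ge5$. Put $r=\varepsilon/\sqrt{mqn}$, $k=\lceil\varepsilon^{-1/2}\rceil$ and $\lambda_j=1+5jr$ for $j\in[k]$. All $\lambda_j$ lie in $[1,2]$. Let $\pi$ be the probability to be bounded. The event
\[
\Omega_j=\bigl\{\cZ\ne0,\ \|\hat\cX-\lambda_j\cZ\|\le r\lambda_j\|\cZ\|\bigr\}
\]
has $\Prb_{\lambda_j}(\Omega_j)=\pi$. These events are disjoint, because the centers $\lambda_j\cZ$ are at least $5r\|\cZ\|$ apart and the radii are at most $2r\|\cZ\|$. So some $j$ has $\Prb_1(\Omega_j)\le1/k$. By~\eqref{eq:TV}, $\pi\le1/k+C(k-1)\varepsilon+\zeta\le C\sqrt\varepsilon+\zeta$.
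\end{proof}

\section{Implementation}\label{sec:impl}

The vector $\vc(\cR)$ in~\eqref{eq:g} is the residual of the least squares problem
\[
\min_{u\in\R^{|S|}}\ \|\mX^T\tilde a_i-b_i+\mX_S^Tu\| .
\]
A dense solve takes $O(qn|S|\min(|S|,qn))$ operations. An iteration is therefore more expensive than one of mSGDT, by a factor that is polynomial in $\ell,q,n$ and independent of $m$ and of the target accuracy. In the column block model $\mX_S$ is itself block circulant, and the Fourier transform splits the solve into $n$ small problems.

Unlike mSGDT, the method must know which positions are missing. It does not need the law of the mask, and only a lower bound on $p$ enters the step size.

For the synthetic dimensions in~\cite{MNX}, $\ell=20$ and $q=10$, the value of $1-q/\ell$ is $1/2$. The video example there has $q>\ell$, so this value is negative. Theorem~\ref{thm:threshold} concerns large dimensions, our analysis assumes exact arithmetic, and we report no numerical experiments.

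\section{Conclusion}

We showed that the convergence horizon for incomplete tensor systems can be removed by projecting each residual away from the directions that the missing entries can influence. The resulting iteration converges linearly from any starting point, and on tall systems it may reuse a fixed mask indefinitely. For large Gaussian systems its rate is polynomial for every $p$ above $1-q/\ell$, and below that value no method can recover the solution from subexponentially many rows.

Three questions remain. The row count~\eqref{eq:m} is probably far from optimal. The condition $\max(\ell,q)\ge C\log^3(2n)$ excludes systems with few columns and very long tubes, where we expect the same threshold. It would also be useful to know how the method behaves when $\cB$ is noisy or the inner least squares problem is solved inexactly.

\begin{thebibliography}{99}
\bibitem{MNX} A. Ma, D. Needell, A. Xue. Stochastic gradient descent for incomplete tensor linear systems. arXiv:2510.07630 (2025).
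\bibitem{KM} M. E. Kilmer, C. D. Martin. Factorization strategies for third-order tensors. \textit{Linear Algebra Appl.} 435 (2011).
\bibitem{MM} A. Ma, D. Molitor. Randomized Kaczmarz for tensor linear systems. \textit{BIT Numer. Math.} 62 (2022).
\bibitem{LW} P.-L. Loh, M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \textit{Ann. Statist.} 40 (2012).
\bibitem{MN} A. Ma, D. Needell. Stochastic gradient descent for linear systems with missing data. \textit{Numer. Math. Theory Methods Appl.} 12 (2019).
\bibitem{DS} K. Du, X.-H. Sun. Stochastic gradient descent for linear least squares problems with partially observed data. arXiv:2007.04617 (2020).
\bibitem{HMS} C. Huynh, A. Ma, M. Strand. Block-missing data in linear systems: an unbiased stochastic gradient descent approach. arXiv:2310.10147 (2023).
\bibitem{SBDJ} A. Sportisse, C. Boyer, A. Dieuleveut, J. Josse. Debiasing averaged stochastic gradient descent to handle missing values. \textit{NeurIPS} (2020).
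\bibitem{LFLY} C. Lu, J. Feng, Z. Lin, S. Yan. Exact low tubal rank tensor recovery from Gaussian measurements. arXiv:1806.02511 (2018).
\bibitem{PBN} D. L. Pimentel-Alarc\'on, N. Boston, R. D. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. arXiv:1503.02596 (2015).
\bibitem{BW} L. Balzano, S. J. Wright. Local convergence of an algorithm for subspace identification from partial data. \textit{Found. Comput. Math.} 15 (2015).
\bibitem{ZB} D. Zhang, L. Balzano. Convergence of a Grassmannian gradient descent algorithm for subspace estimation from undersampled data. arXiv:1610.00199 (2016).
\bibitem{GP} G. H. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \textit{SIAM J. Numer. Anal.} 10 (1973).
\bibitem{Har} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \textit{Proc. Cambridge Philos. Soc.} 56 (1960).
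\bibitem{LM} B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. \textit{Ann. Statist.} 28 (2000).
\bibitem{War} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \textit{Trans. Amer. Math. Soc.} 133 (1968).
\bibitem{GJ} P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \textit{Mach. Learn.} 18 (1995).
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \textit{Concentration Inequalities}. Oxford University Press (2013).
\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. \textit{Invent. Math.} 234 (2023).
\end{thebibliography}

\section{Appendix}

Lemma~\ref{lem:uniform} is the uniform estimate behind Theorem~\ref{thm:fixed}, and Lemma~\ref{lem:gauss} is the singular value estimate behind Theorem~\ref{thm:threshold}. The first relies on Warren's bound~\cite{War} in the form given in~\cite{GJ}: any $M\ge d$ real polynomials of degree at most $k$ in $d$ variables realize at most $(8ekM/d)^d$ sign vectors in $\{-,0,+\}^M$.

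\begin{lemma}\label{lem:uniform}
Let $m\ge d$, let $S_0,\dots,S_{m-1}$ be independent masks, and put $B_0=3\sqrt\kappa\,n\amax^2$. For $\cX\ne\cX_\star$ let $\psi_i(\cX)=w_\cX(a_i,S_i)/F(\cX)$. With probability at least $1-\eta_0$,
\[
\sup_{\cX\ne\cX_\star}\frac1m\sum_i\bigl(\E\psi_i(\cX)-\psi_i(\cX)\bigr)\le4B_0\sqrt{\frac{18\,d\log(2m)}{m}}+B_0\sqrt{\frac{2\log(1/\eta_0)}{m}} .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:F}, $\|\mH\mE\|^2\le2nLF$ and $\|\mE\|^2\le2nF/\mu$. Hence $|w_\cX(a_i,S)|\le\amax^2(2n\sqrt\kappa+n)F$. So $|\psi_i|\le B_0$, and
\begin{equation}\label{eq:layer}
\psi_i=-B_0+\int_{-B_0}^{B_0}\one\{\psi_i>s\}\,ds .
\end{equation}

Fix $s$ and the masks. We count the vectors $(\one\{\psi_i(\cX)>s\})_{i\in[m]}$ that arise as $\cX$ varies. Put $K=qn$ and $\mM=\mX_{S_i}^T\mX_{S_i}$, and expand
\[
\det(z\mI+\mM)=\sum_{k=0}^Kc_{ik}z^k,\qquad z\operatorname{adj}(z\mI+\mM)=\sum_{k=0}^K\mC_{ik}z^k .
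\]
The coefficients are polynomials in $\cX$ of degree at most $2K$. If $k$ is the least index with $c_{ik}(\cX)\ne0$, then $c_{ik}(\cX)>0$ and
\[
\mP_{S_i}(\cX)=\lim_{z\downarrow0}z(z\mI+\mM)^{-1}=\mC_{ik}/c_{ik}.
\]
Let $f_{ik}$ be the expression~\eqref{eq:w} for $w_\cX(a_i,S_i)$ with $\mC_{ik}$ in place of the projector. For this $k$, we have $\psi_i>s$ exactly when $f_{ik}-sc_{ik}F>0$.

The indicator vector is therefore determined by the signs of the $2m(K+1)$ polynomials $c_{ik}$ and $f_{ik}-sc_{ik}F$, whose degrees are at most $2K+2$. Since $K\le d\le m$, Warren's bound shows that there are at most
\[
\bigl(32e(K+1)^2m/d\bigr)^d\le(128e\,m^2)^d\le(2m)^{9d}
\]
such vectors. Symmetrization and the maximal inequality for finitely many Rademacher sums~\cite{BLM} need independence but not identical distributions. They give
\[
\E\sup_{\cX\ne\cX_\star}\frac1m\sum_i\bigl(\Prb(\psi_i(\cX)>s)-\one\{\psi_i(\cX)>s\}\bigr)\le2\sqrt{\frac{18\,d\log(2m)}{m}} .
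\]
Integrating over $s$ as in~\eqref{eq:layer} bounds the mean of the supremum in the lemma by the first term of the claim. Changing one mask changes that supremum by at most $2B_0/m$, so the bounded differences inequality supplies the second term.
\end{proof}

For the last lemma we use~\cite[Theorem 2.1]{BBvH} in the following form. Let $\mW=\mW_0+\sum_{j\ge1}g_j\mW_j$, where the $\mW_j$ are symmetric $k\times k$ matrices, $k\ge2$, and the $g_j$ are independent standard Gaussians. Let $\mW_{\rm free}=\mW_0\otimes1+\sum_{j\ge1}\mW_j\otimes s_j$, where $(s_j)$ is a free semicircular family. Put $\varsigma^2=\|\sum_{j\ge1}\mW_j^2\|_2$, and let $v^2$ be the spectral norm of the covariance matrix of the entries of $\mW$. Then, for $x\ge0$, with probability at least $1-e^{-x^2}$ every eigenvalue of $\mW$ lies within
\begin{equation}\label{eq:bbvh}
C_1\bigl(\sqrt{v\varsigma}\,(\log k)^{3/4}+vx\bigr)
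\end{equation}
of the spectrum of $\mW_{\rm free}$, where $C_1$ is an absolute constant. Smallest singular values of patterned matrices are already treated in~\cite{BBvH}, and the Fock space argument below is taken from there. We give the deduction in the form that we need.

\begin{lemma}\label{lem:gauss}
For each $\xi\in(0,1)$ there are $c_\xi,C_\xi>0$ such that the following holds. Let $\cG\in\R^{\ell\times q\times n}$ have independent standard Gaussian entries, and assume $N=\max(\ell,q)\ge C_\xi\log^3(2n)$. Fix a nonempty set $S\subseteq[\ell n]$. With probability at least $1-e^{-c_\xi N}$, all $\min(|S|,qn)$ singular values of $\mG_S$ lie in
\[
\Bigl[\,\bigl|\sqrt{qn}-\sqrt{|S|}\bigr|-\xi\sqrt{Nn},\ \ \sqrt{qn}+\sqrt{|S|}+\xi\sqrt{Nn}\,\Bigr].
\]
\end{lemma}

\begin{proof}
Let $\mY$ be $\mG_S$ or its transpose, chosen to be of size $k_1\times k_2$ with $k_1\le k_2$. Write $\mY=\sum_jg_j\mY_j$, where the $g_j$ are the entries of $\cG$. Each $g_j$ occurs at most $n$ times in $\mY$, and at most once in any row or column. The $0$--$1$ matrices $\mY_j$ have disjoint supports that cover all positions. It follows that
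\[
\sum_j\mY_j\mY_j^T=k_2\mI,\qquad\sum_j\mY_j^T\mY_j=k_1\mI .
\]
Realize the semicircular family on Fock space as $s_j=l_j+l_j^*$, where $l_j^*l_{j'}=\one\{j=j'\}$. Put $\mY_{\rm free}=\sum_j\mY_j\otimes s_j$. Then $\mY_{\rm free}^*=U+V$, with $U=\sum_j\mY_j^T\otimes l_j$ and $V=\sum_j\mY_j^T\otimes l_j^*$. The identities above give $U^*U=k_2$ and $VV^*=k_1$. Hence the spectrum of $\mY_{\rm free}\mY_{\rm free}^*$ lies in $[y_-^2,y_+^2]$, where $y_\pm=\sqrt{k_2}\pm\sqrt{k_1}$.

Let $h=\xi\sqrt{Nn}/2$, and set
\[
\mY'=\begin{pmatrix}\mY&h\mI\end{pmatrix},\qquad\mW=\begin{pmatrix}0&\mY'\\\mY'^T&0\end{pmatrix}.
\]
Since $\mY'_{\rm free}\mY'^*_{\rm free}=\mY_{\rm free}\mY_{\rm free}^*+h^2$, every nonzero point of the spectrum of $\mW_{\rm free}$ has modulus in $[y_-,y_++h]$. The matrix $\mW$ has dimension at most $3Nn$, and its parameters satisfy $\varsigma^2=k_2\le Nn$ and $v^2\le2n$. With $x=\sqrt{c_\xi N}$, the quantity~\eqref{eq:bbvh} is at most
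\[
2C_1\sqrt{Nn}\,\Bigl(\bigl(\log^3(3Nn)/N\bigr)^{1/4}+\sqrt{c_\xi}\Bigr).
\]
This is at most $h/2$ when $C_\xi$ is large and $c_\xi$ is small.

Let $y$ be a singular value of $\mY$. Then $\sqrt{y^2+h^2}$ is an eigenvalue of $\mW$, and its distance from $0$ exceeds $h/2$. On the event above it therefore lies in $[y_--h/2,\ y_++3h/2]$. Since $y\le\sqrt{y^2+h^2}\le y+h$, we conclude that $y\in[y_--2h,\ y_++2h]$.
\end{proof}

\end{document}
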